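# On the worst-case complexity of the generalized Fischer-Burmeister merit function method for affine second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Kum, Lim and Chen showed that the generalized Fischer-Burmeister (FB) merit function of the second-order cone is smooth for $p\in(1,4)$, and asked how $p$ affects the methods that minimize it. We study the worst-case cost of finding an $\varepsilon$-stationary point for normalized affine problems. Let $s=\min\{p,4/p\}$. For every $p>1$, a deterministic method that sees only values and gradients of the merit function needs $\Omega(\varepsilon^{-1-2/s})$ evaluations when the dimension is unrestricted. Hence $p=2$ is the only optimal exponent. For $p\in(1,4)$, steepest descent with a nonmonotone Armijo rule needs $\Theta(\varepsilon^{-s/(s-1)})$ iterations, and for $p\ne2$ the lower bound also holds for the safeguarded L-BFGS method of Pan et al. For $2<p<4$ it is attained, from specially chosen starting points, by strongly monotone problems in four variables. For $p\ge4$ these two methods admit no bound in terms of $\varepsilon$.

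*Key words and phrases.* Second-order cones, complementarity problem, generalized FB merit function, lower complexity bounds.

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be a product of second-order cones $\mathcal K^{m}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}: x_1\ge\|x_2\|\}$, and let $F,G:\mathbb R^n\to\mathbb R^n$. The second-order cone complementarity problem (SOCCP) asks for a vector $\zeta$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

For each $p>1$, its solutions are the zeros of $\Psi_p(\zeta):=\psi_p(F(\zeta),G(\zeta))$, where

$$\psi_p(x,y):=\tfrac12\|\phi_p(x,y)\|^2,\qquad \phi_p(x,y):=(|x|^p+|y|^p)^{1/p}-x-y,$$

and the powers are taken spectrally in each block. The merit function method minimizes $\Psi_p$.

The FB merit function $\psi_2$ is smooth [7] and has a Lipschitz gradient [6]. General exponents were studied over the orthant in [5]. Pan, Kum, Lim and Chen [13] established smoothness over second-order cones for $p\in(1,4)$ and asked how the performance of the method depends on $p$. Their experiments suggested that a larger $p$ converges faster in the final phase. However, at $p=1.1$, $3.5$ and $4$ some runs stopped because the step length fell below $10^{-12}$.

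The main contribution of this paper is a worst-case answer to that question for first-order methods. Let $\mathcal A_p$ be the class of instances $(\mathcal K,F,G,\zeta^0)$, of any dimension, such that

$$F,G\text{ are affine},\qquad \|\nabla F\|,\|\nabla G\|\le2,\qquad \Psi_p(\zeta^0)\le1.$$

We obtain the following orders for the cost of reaching $\|\nabla\Psi_p\|\le\varepsilon$ on this class.

| exponent | evaluations, any deterministic first-order method (lower bound) | iterations, steepest descent (exact order) |
|---|---|---|
| $1<p<2$ | $\varepsilon^{-1-2/p}$ | $\varepsilon^{-p/(p-1)}$ |
| $p=2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $2<p<4$ | $\varepsilon^{-1-p/2}$ | $\varepsilon^{-4/(4-p)}$ |
| $p\ge4$ | $\varepsilon^{-1-p/2}$ | unbounded |

Thus every deterministic first-order method applied to $\Psi_p$ with $p\neq2$ is polynomially worse than steepest descent applied to $\Psi_2$. For $p\ne2$, the lower bounds in the last column also apply to the algorithm of [13]. For $p>2$ they hold for strongly monotone linear problems over $\mathcal K^3\times\mathcal K^1$. We also bound the local gain: at a strictly complementary solution with nonsingular Hessian, passing from $p=2$ to $p\in(2,4)$ improves the condition number by less than $9/4$.

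These are worst-case statements about stationarity. The instances for general methods, and those for $p<2$, are not claimed to be monotone. The instances for general methods are solvable when $p\ge2$ and infeasible when $p<2$. The slow line search trajectories start from specially chosen points and assume exact arithmetic.

For general functions with a $\nu$-Hölder gradient, the order $\varepsilon^{-(1+\nu)/\nu}$ is known [14], and so are examples attaining it for regularization methods [4]. Those examples, like the oracle lower bounds in [2, 3], design the objective freely. Here only the affine data of (1) may be chosen, and we know of no earlier lower bound of this kind for $\Psi_p$.

Several ideas come from earlier work. Section 3 uses the nonconvex chain of Carmon, Duchi, Hinder and Sidford [3] and the rotation argument of [12, 2]. Lengthening a chain by a stiff linear coupling also occurs in lower bounds for affinely constrained problems [11]. Our new steps are to obtain the stiffness from one cone block and to show that it cannot be relaxed at a nearly stationary point. The oscillation in Section 4 is related to the nonsmooth examples of Asl and Overton [1].

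Throughout, $s:=\min\{p,4/p\}$. We write $\alpha\lesssim\beta$ or $\alpha=O(\beta)$ for a bound whose constant depends only on $p$ and the line search parameters, unless stated otherwise. The notation $\alpha\asymp\beta$ means $\alpha\lesssim\beta\lesssim\alpha$. If a construction has fewer variables than $\dim\mathcal K$, we add variables on which $F$ and $G$ do not depend.

## 2. Preliminaries

In a single block, $x$ has spectral values $\lambda_i(x)=x_1+(-1)^i\|x_2\|$ and spectral vectors $u_x^{(i)}=\frac12(1,(-1)^ix_2/\|x_2\|)$ for $i=1,2$, with any unit vector in place of $x_2/\|x_2\|$ if $x_2=0$. A scalar function $f$ acts by $f(x)=\sum_if(\lambda_i(x))u_x^{(i)}$.

If $f$ is $C^1$, so is this map. Its derivative acts on $u_x^{(1)}$, on $u_x^{(2)}$ and on their orthogonal complement as multiplication by

$$f'(\lambda_1),\qquad f'(\lambda_2),\qquad f[\lambda_1,\lambda_2], \tag{2}$$

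respectively, the last being the divided difference [8, Proposition 5.2].

The map $x\mapsto|x|^p$ is $C^{1,p-1}$ for $p\le2$ and $C^2$ for $p>2$. Indeed, this is clear where $x_2\ne0$, the map is analytic near nonzero points with $x_2=0$, and homogeneity covers the origin.

Put $w:=|x|^p+|y|^p$ and $z:=w^{1/p}$. Where $w\in\operatorname{int}\mathcal K$, the map $\phi_p$ is locally as smooth as $w$. Where $w_2\ne0$, define

$$\mu:=\lambda_1(w)^{1/p},\quad \ell:=2\langle x+y,u_w^{(1)}\rangle,\quad \chi:=\mu-\ell,\quad A:=\lambda_2(w)^{1/p}u_w^{(2)}-x-y+\ell u_w^{(1)}.$$

Then $\phi_p=A+\chi u_w^{(1)}$ is an orthogonal decomposition, and

$$\psi_p=\tfrac12\|A\|^2+\tfrac14\chi^2,\qquad |\chi|\le3\mu. \tag{3}$$

To see the inequality, note that $2\langle x,u_w^{(1)}\rangle$ is a convex combination of the spectral values of $x$. Jensen's inequality gives $|2\langle x,u_w^{(1)}\rangle|^p\le2\langle|x|^p,u_w^{(1)}\rangle\le\mu^p$, and likewise for $y$.

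For $\mathcal K^3$ we use the orthonormal coordinates $(a,\theta,c)=\big(\frac{x_1+x_2}{\sqrt2},x_3,\frac{x_1-x_2}{\sqrt2}\big)$ and identify $x$ with

$$X=\begin{pmatrix}a&\theta/\sqrt2\\ \theta/\sqrt2&c\end{pmatrix}.$$

Then $\psi_p(x,y)=\frac12\|(|X|^p+|Y|^p)^{1/p}-X-Y\|_F^2$.

The next estimate is proved in the Appendix. Its weight is the residual, which stays bounded along the iterations even when $(x,y)$ is large.

**Lemma 2.1.** *Let $1<p<4$. Then $\psi_p$ is differentiable, and for every $\mathcal K$ and all $v,v'\in\mathbb R^n\times\mathbb R^n$,*

$$\|\nabla\psi_p(v')-\nabla\psi_p(v)\|\lesssim\|\phi_p(v)\|^{2-s}\|v'-v\|^{s-1}+\|v'-v\|.$$

## 3. A lower bound for first-order methods

We need three lemmas. The first two build a scalar potential and a penalty from $\psi_p$.

**Lemma 3.1.** *There are $\beta,c_1>0$ such that $U(u):=\psi_p(u,2-u)+\psi_p(\beta(1-u),0)$, $u\in\mathbb R$, satisfies $U(0)=0$, $U'(1)=0$, and*

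$$U'(u)\le c_1u\quad(u\le0),\qquad U'(u)\ge c_1\operatorname{dist}(u,\{0,1\})\quad(u\ge0).$$

*Proof.* The function $k(u)=(|u|^p+|2-u|^p)^{1/p}$ is strictly convex, with $k(0)=2$, $k'(0)=-1$, $k'(1)=0$ and $k''(1)>0$. The first term of $U$ has derivative $f=(k-2)k'$. Hence $f(u)\le u$ for $u\le0$, and $f$ is positive on $(0,1)$ with simple zeros at both ends. Also $|f(u)|\le C(u-1)$ for $u\ge1$. The second term equals $2\beta^2\max\{u-1,0\}^2$, so it suffices to take $4\beta^2=C+1$. □

For $\theta\in\mathbb R^N$ and $\tau\in\mathbb R$, let $Q(\theta,\tau)$ be the following function, in which $B>0$ is a constant:

$$\begin{cases}\psi_p\big((0,\theta),(-1,0)\big),&p<2,\\ \psi_p\big((0,\theta),0\big),&p=2,\\ \psi_p\big((1-\tau,1-\tau,\theta),(1+\tau,1+\tau,-\theta)\big)+\psi_p\big((0,B\theta),0\big),&p>2.\end{cases}$$

Each term is a single block in standard coordinates.

**Lemma 3.2.** *For a suitable $B=B(p)$, we have $Q(\theta,0)=P(\|\theta\|)$, where $P$ is independent of $N$ and*

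$$P'(t)/t\ge1+t^{s-2}/(2p)\qquad(t>0). \tag{4}$$

*If $\theta\ne0$, then $Q$ is differentiable at $(\theta,0)$ and $\partial_\tau Q(\theta,0)=0$.*

*Proof.* For $p<2$ we have $P(t)=\frac12((1+t^p)^{1/p}+1)^2+\frac12t^2$, and for $p=2$ we have $P(t)=t^2$. The assertions follow by differentiation.

Let $p>2$, $\tau=0$, $t=\|\theta\|$ and $R=\sqrt{1+t^2}$. In the first block, $w$ has spectral vectors $\frac12(1,\mp1,0)$ and spectral values

$$\lambda_1=\frac{t^2}{R}\big[(R+1)^{p-1}+(R-1)^{p-1}\big],\qquad \lambda_2=\frac{(R+1)^{p+1}+(R-1)^{p+1}}{R}.$$

Since $x+y=4u_w^{(2)}$,

$$P(t)=\tfrac14\lambda_1^{2/p}+\tfrac14(\lambda_2^{1/p}-4)^2+B^2t^2.$$

The ratio $\lambda_1/t$ is increasing and $\lambda_1\ge t^2$. The first term therefore has derivative at least $t^{4/p-1}/(2p)$. The second term is a $C^1$ function of $t^2$ and is increasing for large $t$, so its derivative is at least $-Ct$. A large $B$ gives (4).

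Finally, $\lambda_1>0$ gives differentiability. Exchanging $x,y$ and reflecting the last $N$ coordinates shows that $Q$ is even in $\tau$. □

*Remark 3.1.* For $p>2$, this calculation gives $\lambda_1(z)\ge t^{2/p}$, while $\lambda_1(z)=0$ at $t=0$. So $z$ is not locally Lipschitz, and the uniform Jacobian bound in [13, Lemma 4.3] fails for $p>2$. We do not use that bound. The smoothness theorem of [13] remains true, by Lemma 2.1.

The third lemma bounds the coupling energy of a chain by its gradient, uniformly in the length and the stiffness.

**Lemma 3.3.** *Let $S\ge1$, and let $u_0,\dots,u_{N+1}$ be real numbers with $u_0=0$ and $u_N=u_{N+1}=1$. Put $e_i=S(2u_i-u_{i-1}-u_{i+1})+U'(u_i)$ for $1\le i\le N$. Then*

$$\|e\|^2\gtrsim S\sum_{i=1}^N(u_i-u_{i-1})^2\qquad\text{and}\qquad\|e\|^2\gtrsim\sqrt S.$$

*Proof.* Write $u=v+m$, with $v=\max\{u,0\}$ and $m=\min\{u,0\}$.

*Step 1: the negative part.* Summation by parts gives $\sum e_im_i\ge S\sum(m_i-m_{i-1})^2+c_1\|m\|^2$. Hence

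$$S\sum(m_i-m_{i-1})^2\le\|e\|^2/(4c_1). \tag{5}$$

*Step 2: the positive part.* Extend $v$ to $\mathbb Z$ by $0$ on the left and $1$ on the right, and extend $e$ by zero. Define

$$J_i=S(v_i-v_{i-1}),\qquad n_i=J_{i+1}-J_i+|e_i|.$$

We claim that $n_i\ge c_1\operatorname{dist}(v_i,\{0,1\})$. This is immediate if $v_i=0$ or $i>N$. Otherwise $v_i=u_i>0$, and $v\ge u$ gives $J_{i+1}-J_i\ge U'(u_i)-e_i$.

Let $D=\lceil8\sqrt S\rceil$. Let $b_i$ and $E_i$ be the sums of $n_j$ and of $|e_j|$ over $i\le j<i+D$. Then $\|E\|\le D\|e\|$, and for any positive integer $L$,

$$\sum_{k=0}^{L-1}b_{i+kD}=J_{i+LD}-J_i+\sum_{k=0}^{L-1}E_{i+kD}.$$

Because $b\ge0$, the left side has $\ell^2$ norm at least $\sqrt L\|b\|$. Thus

$$\sqrt L\,\|b\|\le2\|J\|+LD\|e\|. \tag{6}$$

Next we show that $|J_i|\le C(b_i+E_i)$ with $C=\max\{2,1/c_1\}$. Suppose that $|J_i|>2(b_i+E_i)$. Then $|J_j-J_i|<|J_i|/2$ for $i\le j\le i+D$. Hence $v_i,\dots,v_{i+D-1}$ is monotone, with gaps at least $\delta=|J_i|/(2S)$. At most $D/4+2\le D/2$ of these values lie within $D\delta/16$ of $\{0,1\}$. Therefore $b_i\ge c_1D^2\delta/32\ge c_1|J_i|$, as required.

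It follows that $\|J\|\le C(\|b\|+D\|e\|)$. Taking $L=\lceil16C^2\rceil$ in (6), we obtain

$$\|b\|+\|J\|\lesssim D\|e\|. \tag{7}$$

Together with (5), this proves the first inequality.

*Step 3: the transition from $0$ to $1$.* Let $i$ be the first index with $v_i\ge\frac12$. If $v_j\in[\frac14,\frac34]$ for all $i\le j<i+2D$, then $\|b\|^2\gtrsim D^3$. Otherwise $v$ changes by at least $\frac14$ within $2D$ steps, and $\|J\|^2\ge S^2/(32D)\gtrsim D^3$. In both cases (7) gives $\|e\|^2\gtrsim D$. □

By a *deterministic first-order method* we mean a rule that chooses each query point from $p$, $\mathcal K$, $\zeta^0$ and the values and gradients of $\Psi_p$ at the earlier query points.

**Proposition 3.1.** *Let $p>1$. For every $N\ge1$ and every deterministic first-order method, there is an instance in $\mathcal A_p$ of dimension $O(N)$ such that, at each of the first $N$ query points, $\Psi_p$ is differentiable and*

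$$\|\nabla\Psi_p\|\gtrsim N^{-s/(s+2)}.$$

*The instance has a solution if $p\ge2$. In particular, $\Omega(\varepsilon^{-1-2/s})$ evaluations are needed on $\mathcal A_p$.*

*Proof.* For $\xi\in\mathbb R^N$ put $u_0=0$, $u_i=1-\sqrt N\xi_i$ and $\theta_i=(u_i-u_{i-1})/\sqrt N$. Define

$$H(\xi,\tau)=Q(\theta,\tau)+\frac1N\sum_{i=1}^NU(u_i).$$

Since $\psi_p$ is positively homogeneous of degree two, the factor $1/N$ can be moved into its arguments. Thus $H$ is the merit function of an affine SOCCP whose cone has dimension $n$ with $3N+1\le n\le4N+3$. Its Jacobians and $H(0,0)$ are bounded independently of $N$. Multiplying both affine maps by a constant puts the instance in $\mathcal A_p$ with starting point $0$; we suppress this constant. For $p\ge2$, the point with $u=0$ and $\tau=1$ is a solution.

Suppose that $\xi_N=\tau=0$. Then $t=\|\theta\|>0$, and $\nabla H=(-e/\sqrt N,0)$, with $e$ as in Lemma 3.3 for $S=P'(t)/t$. Write $\Gamma=\|\nabla H\|$. Lemma 3.3 and (4) give

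$$\Gamma^2\gtrsim St^2\gtrsim t^s,\qquad N\Gamma^2\gtrsim\sqrt S\gtrsim t^{(s-2)/2}.$$

Since $s\le2$, we get $N\Gamma^2\gtrsim\Gamma^{1-2/s}$, that is, $\Gamma\gtrsim N^{-s/(s+2)}$.

It remains to keep $\xi_N=\tau=0$ for $N$ queries. If $\tau=0$ and $\xi_j=0$ for all $j\ge k$, where $k\le N$, then $\nabla H$ is supported in its first $k$ coordinates, because $U'(1)=0$. Take $\Psi_p(\zeta)=H(V^T\zeta)$, where $V\in\mathbb R^{n\times(N+1)}$ has orthonormal columns. After the $k$th query, choose column $k$ orthogonal to the earlier columns and to the first $k$ query points. Choose the last column orthogonal to all the other columns and all $N$ query points. This is possible since $n\ge2N+1$.

At the $k$th query, all coordinates of $V^T\zeta$ from the $k$th onward vanish. The answer therefore depends only on the first $k$ columns, so the construction is consistent. □

## 4. Complexity of the line search method

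Fix $\rho,\sigma,c_0\in(0,1)$ and an integer $\widehat m\ge0$. The nonmonotone Armijo rule [10] sets $\zeta^{k+1}=\zeta^k+\eta_kd^k$, where $\eta_k$ is the largest $\eta\in\{1,\rho,\rho^2,\dots\}$ with

$$\Psi_p(\zeta^k+\eta d^k)\le\max_{k-m_k\le j\le k}\Psi_p(\zeta^j)+\sigma\eta\langle\nabla\Psi_p(\zeta^k),d^k\rangle. \tag{8}$$

Here $0\le m_k\le\min\{k,\widehat m\}$.

We call a method using (8) *safeguarded* if it takes $d^k=-\nabla\Psi_p(\zeta^k)$ for $k=0$, and also whenever the cosine of the angle between $\zeta^k-\zeta^{k-1}$ and $\nabla\Psi_p(\zeta^k)-\nabla\Psi_p(\zeta^{k-1})$ is at most $c_0$. Its other directions are arbitrary. Steepest descent is safeguarded. So is the L-BFGS method of [13, Section 6], started as usual along the negative gradient. It has $\rho=\frac12$, $\sigma=10^{-4}$, $\widehat m=5$ and $c_0=10^{-5}$.

**Proposition 4.1.** *Let $1<p<4$ and $0<\varepsilon\le1$. On every instance in $\mathcal A_p$, steepest descent with (8) reaches $\|\nabla\Psi_p\|\le\varepsilon$ within $O(\varepsilon^{-s/(s-1)})$ iterations. Until then, $\eta_k\gtrsim\varepsilon^{(2-s)/(s-1)}$.*

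*Proof.* All iterates satisfy $\Psi_p\le1$. If $\Gamma=\|\nabla\Psi_p(\zeta^k)\|>\varepsilon$, Lemma 2.1 gives

$$\Psi_p(\zeta^k+\eta d^k)\le\Psi_p(\zeta^k)-\eta\Gamma^2\big(1-C\eta^{s-1}\varepsilon^{s-2}-C\eta\big).$$

This proves the bound on $\eta_k$. By (8), the maximum of the last $\widehat m+1$ function values is nonincreasing, and it drops by at least $c\varepsilon^{s/(s-1)}$ every $\widehat m+1$ iterations. □

For the converse we construct trajectories that cross a narrow valley at every step. Call a continuous function $\omega:[0,\infty)\to\mathbb R$ a *profile* if it has a unique minimizer $r_0$, this minimizer is positive, and $\omega(r)/r^s$ has a finite positive limit as $r\to\infty$.

**Lemma 4.1.** *Fix a profile $\omega$ and a number $W_*>0$. There are $b,c_*\in(0,1)$ with the following property. Let $\eta\in\{1,\rho,\rho^2,\dots\}$, $g>0$ and $\delta=bg\eta$ satisfy*

$$g\le c_*\min\{1,\delta^{s-1}\}. \tag{9}$$

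*Let $W$ be an even $C^1$ function on $[-g,g]$ such that, for some $W_0\in[W_*/2,2W_*]$,*

$$|W(\theta)-W_0-\delta^s\omega(|\theta|/\delta)|\le c_*(\delta^s+|\theta|^s). \tag{10}$$

*Then there is $\theta\asymp\delta$ for which the following holds.*

*Let $o$ be a unit vector, let $R=I-2oo^T$, and let $\bar\zeta\perp o$ have norm $1/g$. Let $\Psi$ be positively homogeneous of degree two and invariant under $R$, with $\Psi(\bar\zeta+to)=W(t)$ for $|t|\le g$. Suppose that $\Psi$ is differentiable at $\zeta^0=\bar\zeta+\theta o$, with gradient in $\operatorname{span}\{\bar\zeta,o\}$. Then every safeguarded method applied to $\Psi$ from $\zeta^0$ has $\eta_k=\eta$ and $\zeta^k=\lambda^kR^k\zeta^0$ for all $k$, where*

$$1-\lambda\asymp\eta g^2,\qquad\Psi(\zeta^0)\asymp1,\qquad\|\nabla\Psi(\zeta^0)\|\asymp g.$$

*Proof.* Implicit constants here may depend on $\omega$ and $W_*$, but not on $b$ or $c_*$. We take $b$ small first, and then $c_*$ small relative to $b$.

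Choose $c_2>0$ with $\omega(r)-\omega(r_0)\ge3c_2r^s$ for $r\ge r_0/\rho$. Choose a compact interval $\mathcal I\subset[r_0/2,2r_0]$, with $r_0$ in its interior, on which $(2/\rho-1)r\ge r_0/\rho$ and $\omega(r)-\omega(r_0)\le c_2(r_0/\rho)^s$. By (10), $W\asymp1$ and

$$W(\theta')-W(\theta)\ge c_2\theta'^s\qquad(\theta\in\delta\mathcal I,\ \ r_0\delta/\rho\le\theta'\le g). \tag{11}$$

*Step 1: the choice of $\theta$.* For $\theta\in\delta\mathcal I$ put $h=W'(\theta)$, $\gamma=g^2(2W(\theta)-\theta h)$ and

$$T(\theta)=\gamma+h/\theta=2g^2W(\theta)+(1-g^2\theta^2)h/\theta.$$

By (10), the values of $W$ at both ends of $\delta\mathcal I$ exceed $W(r_0\delta)$ by at least $c\delta^s$. So there is an interior point with $h=0$, and there $T<2/\eta$. By the mean value theorem there is also a point with $h\gtrsim\delta^{s-1}$. There (9) gives $T\gtrsim1/(c_*b\eta)$, so $T>2/\eta$. Fix $\theta$ with $T(\theta)=2/\eta$. Then $h\asymp bg$ and $\gamma\asymp g^2$.

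Euler's identity gives $\nabla\Psi(\zeta^0)=\gamma\bar\zeta+ho$. With $\lambda=1-\eta\gamma$, the equation $T(\theta)=2/\eta$ says that

$$\zeta^0-\eta\nabla\Psi(\zeta^0)=\lambda R\zeta^0.$$

By homogeneity, symmetry and induction, it now suffices to check three conditions at $\zeta^0$. In doing so we allow any reference value in (8) between $W(\theta)$ and $\lambda^{-2\widehat m}W(\theta)=W(\theta)+O(\eta g^2)$.

*Step 2: the step $\eta$ is accepted.* The decrease is

$$(1-\lambda^2)W(\theta)\ge\tfrac{1+\lambda}{2}\,\eta\gamma^2/g^2,$$

while $\|\nabla\Psi(\zeta^0)\|^2=(1+O(b^2))\gamma^2/g^2$. Since $\sigma<1$, condition (8) holds.

*Step 3: all longer steps are rejected.* A trial step $j\eta$, with $1/\rho\le j\le1/\eta$, leads to $(1-j\eta\gamma)(\bar\zeta-\theta'o)$, where

$$\theta'=\theta\Big(1+\frac{2j-2}{1-j\eta\gamma}\Big).$$

Thus $(2j-1)\theta\le\theta'\le4j\theta\le g$. By (11), the trial value exceeds the reference value by at least

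$$c(j\delta)^s-Cj\eta g^2=j\delta\big(c(j\delta)^{s-1}-Cg/b\big).$$

This is positive, because $\delta\le j\delta\le1$ and (9) give $(j\delta)^{s-1}\ge g/c_*$.

*Step 4: the safeguard is triggered.* The step is $-\eta(\gamma\bar\zeta+ho)$, and the change of the gradient is $-(1-\lambda)\gamma\bar\zeta-(1+\lambda)ho$. Their cosine is at most

$$\frac{(1-\lambda)\gamma^2/g^2+(1+\lambda)h^2}{(\gamma/g)(1+\lambda)h}=O(g^2/b+b)\le c_0.\qquad\square$$

The next two lemmas find profiles inside $\psi_p$. Both use the coordinates $(a,\theta,c)$ on $\mathcal K^3$.

**Lemma 4.2.** *Let $p>2$, $x=(a,\theta,1)$ and $y=(a,\theta,t)$. As $a\downarrow0$, $\theta\to0$ and $t\to\infty$, at any relative rates, we eventually have $w\in\operatorname{int}\mathcal K^3$, and*

$$\psi_p(x,y)=\psi_p(1,t)+\tfrac12\big((2a^p+\theta^2/2)^{1/p}-2a\big)^2+o(a^2+|\theta|^{4/p}).$$

*Proof.* The eigenvalues of $X$ are $a+O(\theta^2)$ and $1+O(\theta^2)$. Those of $Y$ are $a+O(\theta^2)$ and $t'=t+O(\theta^2)$. The angle between their eigenbases is $(1+o(1))\theta/\sqrt2$. In the eigenbasis of $Y$, the entries $11$, $12$, $22$ of $|X|^p+|Y|^p$ are therefore

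$$(1+o(1))(2a^p+\theta^2/2),\qquad O(|\theta|),\qquad t'^p+1+O(\theta^2).$$

This matrix is diagonalized by a rotation of angle $O(|\theta|t^{-p})$, which changes its diagonal entries by $O(\theta^2t^{-p})$. Hence it is positive definite, and the corresponding entries of $(|X|^p+|Y|^p)^{1/p}-X-Y$ are

$$(1+o(1))(2a^p+\theta^2/2)^{1/p}-2a+O(\theta^2),\qquad O(|\theta|),\qquad\phi_p(1,t)+O(\theta^2).$$

The result follows since $|\phi_p(1,t)|\le1$ and $\theta^2=o(|\theta|^{4/p})$. □

**Lemma 4.3.** *Let $1<p<2$. There are $y\in\operatorname{int}\mathcal K^3$, $B\in(0,\frac14]$ and constants $k_0,k_1$ such that, as $\tau\to0$,*

$$\psi_p((\tau,0,1),y)=k_0+k_1\tau-B|\tau|^p+O(\tau^2).$$

*Proof.* Let $f(t)=t^{1/p}$. Let $Y\succ0$ be such that $Y^p$ has eigenvalues $1,2$ and eigenvectors $(1,\pm1)$, and take $y=tY$. The left side is a smooth function of the pair $(\tau,|\tau|^p)$. So the expansion holds with

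$$-B=\big\langle f(y^p+E_{22})-y-E_{22},\ Df(y^p+E_{22})[E_{11}]\big\rangle,$$

where $E_{11},E_{22}$ are the diagonal matrix units. As $t\to\infty$, the first factor tends to $-E_{22}$. Hence (2) gives

$$t^{p-1}B\to\langle E_{22},Df(Y^p)[E_{11}]\rangle=\tfrac14\big(f'(1)+f'(2)-2f[1,2]\big).$$

The limit is positive because $f'$ is strictly convex. Take $t$ large. □

We can now prove the main result of this section.

**Proposition 4.2.** *Let $p>1$ and $p\neq2$. For every sufficiently large $\kappa$ there is an instance in $\mathcal A_p$, with $F,G$ linear, on which every safeguarded method takes a constant step length $\eta$ and*

$$\Psi_p(\zeta^k)=\lambda^{2k},\qquad\|\nabla\Psi_p(\zeta^k)\|\asymp\lambda^k/\kappa,\qquad1-\lambda\asymp\eta/\kappa^2. \tag{12}$$

*Moreover:*

**(a)** *If $p<4$, then $\eta\asymp\kappa^{-(2-s)/(s-1)}$.*

**(b)** *If $p\ge4$, then $\eta$ can be made arbitrarily small with $\kappa$ fixed, and $\Psi_p$ is differentiable at every iterate.*

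**(c)** *If $p>2$, then $\mathcal K=\mathcal K^3\times\mathcal K^1$, $G(\zeta)=\zeta$ and $F(\zeta)=M\zeta$, where $\langle Mv,v\rangle\ge\|v\|^2/\kappa$ for all $v$. If $p<2$, then $n=10$.*

*Proof.* We apply Lemma 4.1 with $g=1/\kappa$, and afterwards rescale $\zeta^0$ so that $\Psi_p(\zeta^0)=1$.

For $p<4$, take the smallest power $\eta$ of $\rho$ allowed by (9). It satisfies (a), and $g\asymp\delta^{s-1}$. For $p\ge4$, condition (9) allows every $\eta\in\{1,\rho,\dots\}$ once $g\le c_*$.

*Case 1: $p<2$.* The scalar function satisfies $\psi_p(\tau,-1)=2-2\tau+\frac2p|\tau|^p+O(\tau^2)$. With $y$ and $B$ from Lemma 4.3, define

$$W(\theta)=\sum_\pm\psi_p((\pm\theta,0,1),y)+\frac{pB}{2}\sum_{\pm,\pm}\psi_p(\pm\theta\pm\delta,-1).$$

The linear terms cancel. Thus $W(\theta)=W_0+\delta^p\omega(|\theta|/\delta)+O(\theta^2+\delta^2)$, where $W_0>0$ is constant and

$$\omega(r)=2B\big(|r-1|^p+(r+1)^p-r^p\big).$$

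The sign of $\omega'(1/v)$ is that of $\operatorname{sign}(1-v)|1-v|^{p-1}+(1+v)^{p-1}-1$. This expression decreases strictly from $1$ to $-1$ on $(0,\infty)$. Hence $\omega$ is a profile, and (10) holds for small $g$.

Write $W(\theta)=\psi_p(\bar v+\theta v)$ over $(\mathcal K^3)^2\times(\mathcal K^1)^4$, absorbing $\sqrt{pB/2}$ into the scalar arguments. Then $\|v\|^2=2+2pB<3$ and $\|\bar v\|=O(1)$. Define $(F,G)(\xi,\theta)=g\xi\bar v+\theta v$. For small $g$ both Jacobians have norm at most $2$. The merit function is even in $\theta$, and Lemma 4.1 applies with $\bar\zeta=(1/g,0)$ and $o=(0,1)$.

*Case 2: $p>2$.* Put $a=\delta^{2/p}$ and $\xi=(\kappa^2-1-a^2)^{1/2}$. Let

$$\bar\zeta=(a,0,1,\xi),\qquad o=(0,1,0,0),\qquad M_0v=(v_1,\ v_2,\ v_3+v_4,\ 2v_4/\xi-v_3).$$

Set $\Psi^0(v)=\psi_p(M_0v,v)$ and $W(\theta)=\Psi^0(\bar\zeta+\theta o)$. We have $M_0\bar\zeta=(a,0,1+\xi,1)$. For small $g$, uniformly in $\eta$, Lemma 4.2 shows that $W$ is $C^1$ on $[-g,g]$ and satisfies (10) with

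$$\omega(r)=\tfrac12\big((2+r^2/2)^{1/p}-2\big)^2,\qquad W_0=\psi_p(1,1+\xi)+\psi_p(1,\xi)\to1.$$

This $\omega$ is a profile. Let $\theta$ and $\zeta^0$ be given by Lemma 4.1. It remains to put the gradient in $\operatorname{span}\{\bar\zeta,o\}$ by a small change of $M_0$.

Let $q$ be the component of $\nabla\Psi^0(\zeta^0)$ orthogonal to this plane. We claim that $\|q\|=O(g)$, provided that $\eta$ is small enough when $p\ge4$.

On the hyperplane $v_2=0$,

$$\Psi^0(v)=\psi_p(v_1,v_1)+\psi_p(v_3,v_3+v_4)+\psi_p(2v_4/\xi-v_3,v_4).$$

Since $\nabla\psi_p(1,t)=(1,0)+O(t^{1-p})$ and $\Psi^0$ is even in $v_2$, we get $\|\nabla\Psi^0(\bar\zeta)\|=O(a+g)$.

If $p<4$, then $a\le\delta^{s-1}\asymp g$. By Lemma 2.1, the gradient changes by $O(\delta^{s-1})=O(g)$ between $\bar\zeta$ and $\zeta^0$. This proves the claim.

If $p\ge4$, fix $g$ and let $\eta\to0$, so that $a\to0$. Use (3) in the first block. The vectors $x,y,w$ have distinct spectral values near the limit point, so $A$, $\ell$ and $\mu^p$ are $C^3$ functions of $v$ there. Also $\mu^p$ is even in $v_2$ and equals $2|v_1|^p$ when $v_2=0$. At both $\bar\zeta$ and $\zeta^0$ we therefore have, for $i\ne2$,

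$$\partial_i(\mu^p)=O(a^{p-1}+\theta^2)=O(a^{p-1}),\qquad\mu\ge|\lambda_1(x)|\gtrsim a,$$

with constants that may depend on $g$. Hence $\partial_i\mu$ is bounded and $\partial_i(\chi^2)\to0$. The derivatives $\partial_i\Psi^0$, $i\ne2$, at the two points thus differ by $o(1)$. This proves the claim for $p\ge4$.

Let $\beta=\partial_1\psi_p(1,\xi)$, which tends to $1$ as $g\to0$, and define

$$M=M_0-\beta^{-1}(0,0,0,1)^Tq^T.$$

Then $M$ commutes with $R$ and agrees with $M_0$ on the plane. By the chain rule, $\Psi_p(v)=\psi_p(Mv,v)$ has gradient $\nabla\Psi^0(\zeta^0)-q$ at $\zeta^0$. So Lemma 4.1 applies.

Finally, $q\perp\bar\zeta$ gives $q_4=O(g^2)$. For small $g$ we have $\|M\|\le2$ and

$$\langle Mv,v\rangle=v_1^2+v_2^2+v_3^2+\frac2\xi v_4^2-\frac{v_4\langle q,v\rangle}{\beta}\ge\tfrac12(v_1^2+v_2^2+v_3^2)+(2g-Cg^2)v_4^2\ge g\|v\|^2.\qquad\square$$

**Corollary 4.1.** *For $1<p<4$, the worst-case number of iterations of steepest descent with (8) on $\mathcal A_p$ is $\Theta(\varepsilon^{-s/(s-1)})$ as $\varepsilon\to0$. For $p\ne2$ the lower bound holds for every safeguarded method. For $p\ge4$ and each sufficiently small fixed $\varepsilon$, the iteration count of every safeguarded method is unbounded on $\mathcal A_p$.*

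*Proof.* For $p\ne2$, take $\kappa=c/\varepsilon$ in (12) with $c$ small, and note that $\lambda^k\ge\frac12$ for $k\le c'\kappa^2/\eta$. For $p=2$, Proposition 4.1 shows that each iteration uses $O(1)$ evaluations, so Proposition 3.1 applies. The upper bound is Proposition 4.1. □

*Remark 4.1.* The step length in Proposition 4.2 has order $\kappa^{-2}$ at $p=3$, $\kappa^{-6}$ at $p=3.5$ and $\kappa^{-9}$ at $p=1.1$. At $p=2$, steepest descent has step lengths bounded below by a constant. This agrees with the pattern of failures in [13, Tables 1 and 2], although we make no claim about those particular runs.

## 5. The local effect of $p$

We now consider the faster final convergence that [13] observed for larger $p$.

**Proposition 5.1.** *Let $F,G$ be $C^1$, and let $\zeta^*$ solve (1) with $F(\zeta^*)+G(\zeta^*)\in\operatorname{int}\mathcal K$. Then $H_p=\nabla^2\Psi_p(\zeta^*)$ exists for all $p>1$ and is nondecreasing in $p$ in the semidefinite order. For $p\ge2$,*

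$$H_2\preceq H_p\preceq(2-2/p)^2H_2.$$

*If moreover $H_2\succ0$, then $\operatorname{cond}H_p\ge(2-2/p)^{-2}\operatorname{cond}H_2$, and equality is possible.*

*Proof.* Near the solution $w\in\operatorname{int}\mathcal K$, so the residual is $C^1$. It vanishes at $\zeta^*$, and hence $\langle H_ph,h\rangle=\|D\phi_p[x',y']\|^2$, where $x',y'$ are the derivatives of $F,G$ along $h$.

In a block where $x=0$ or $y=0$, the derivative is $-x'$ or $-y'$, respectively. In every other block, $x=\alpha u^{(1)}$ and $y=\beta u^{(2)}$ for a common pair of spectral vectors, with $\alpha,\beta>0$. By (2), the components of $D\phi_p[x',y']$ along $u^{(1)}$ and $u^{(2)}$ are those of $-y'$ and $-x'$. The remaining component is that of $-k_p(\beta x'+\alpha y')/(\alpha+\beta)$, where

$$k_p=\frac{(\alpha+\beta)(\alpha^{p-1}-\beta^{p-1})}{\alpha^p-\beta^p}=1+\frac{\sinh((p-2)\tau)}{\sinh(p\tau)},\qquad\tau=\tfrac12|\log(\alpha/\beta)|,$$

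and $k_p=2-2/p$ if $\alpha=\beta$.

The last quotient equals $\cosh2\tau-\sinh2\tau\coth p\tau$, so the positive number $k_p$ increases with $p$. For $p\ge2$, convexity of $\sinh$ on $[0,\infty)$ gives $1=k_2\le k_p\le2-2/p$. The inequalities follow.

For equality take $\mathcal K=\mathcal K^3$, $F(\zeta)=\zeta$ and $G(\zeta)=u^{(2)}+\Pi(\zeta-u^{(1)})$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}\{u^{(1)},u^{(2)}\}$. At $\zeta^*=u^{(1)}$, the eigenvalues of $H_p$ are $1$, $1$ and $(1-1/p)^2$. □

## 6. Conclusions

On normalized affine problems, $p=2$ is the only exponent for which a deterministic first-order method on $\Psi_p$ finds $\varepsilon$-stationary points in $O(\varepsilon^{-2})$ evaluations. For steepest descent and safeguarded L-BFGS, the worst-case exponent tends to infinity at both ends of the smoothness range $(1,4)$.

Three questions remain open: whether some first-order method attains the exponent $1+2/s$ for $p\neq2$, what the exponent of steepest descent is on monotone problems for $p<2$, and how slow L-BFGS can be without the safeguard.

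## Appendix

*Proof of Lemma 2.1.* Write $\nu=s-1$, $d=\|v'-v\|$ and $\varphi=\|\phi_p(v)\|$. The required bound is $\varphi^{1-\nu}d^\nu+d$.

By Hölder's inequality it suffices to treat one block. The four vectors making up $v,v'$ lie in $\mathbb R\times E$ for a subspace $E$ of dimension at most four. By reflection symmetry, so do the partial gradients. A bound in each fixed dimension therefore gives a bound uniform in the dimension.

Both sides are homogeneous of degree one, and $\nabla\psi_p(0)=0$. By compactness of the unit sphere, it suffices to prove differentiability and the estimate on a small ball around each $\bar v\ne0$, with constants depending on $\bar v$.

If $w(\bar v)\in\operatorname{int}\mathcal K$, then $\phi_p$ is locally $C^{1,\nu}$. The gradient $\nabla\phi_p\,\phi_p$ changes by $O(d+\varphi d^\nu)$, which is enough.

Otherwise $w(\bar v)$ is a nonzero boundary point, and (3) applies. The same argument handles $\|A\|^2$, since $A$ is $C^{1,\nu}$ and $\|A(v)\|\le\varphi$. It remains to treat $\chi^2$. Put $\lambda=\lambda_1(w)=\mu^p$. We bound $\nabla\lambda$ using $\lambda\ge0$, as in Glaeser's inequality [9].

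*Case 1: $p\le2$.* Here $\lambda$ and $\ell$ are $C^{1,\nu}$ with $\nu=p-1$. Apply

$$0\le\lambda(v+h)\le\lambda(v)+\langle\nabla\lambda(v),h\rangle+C\|h\|^p$$

with $\|h\|=\mu$. This gives $\|\nabla\lambda\|\lesssim\mu^\nu$, which also holds at the zeros of $\lambda$ because they are minimizers. Thus $\mu$ is Lipschitz.

Set $\nabla\mu=0$ where $\mu=0$. Then $\nabla\lambda=p\mu^\nu\nabla\mu$ everywhere, and by (3) the function $\chi^2$ is differentiable with gradient $2\chi\nabla\chi$. With primes denoting values at $v'$,

$$p\mu^\nu(\nabla\mu'-\nabla\mu)=\nabla\lambda'-\nabla\lambda-p(\mu'^\nu-\mu^\nu)\nabla\mu'=O(d^\nu).$$

Since $|\chi|\lesssim\varphi^{1-\nu}\mu^\nu$, we obtain

$$\|\chi'\nabla\chi'-\chi\nabla\chi\|\lesssim d+|\chi|\,\|\nabla\chi'-\nabla\chi\|\lesssim d+\varphi^{1-\nu}d^\nu.$$

*Case 2: $2<p<4$.* Now $\lambda$ and $\ell$ are $C^2$. Near a zero of $\lambda$ we have $\chi^2=O(d^{4/p})$, so $\chi^2$ is differentiable there with zero gradient.

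We first find a Lipschitz function $r\ge0$ such that, near $\bar v$,

$$\|\nabla^2\lambda\|\lesssim r^{p-2},\qquad\mu\lesssim r\lesssim\mu+\|\phi_p\|. \tag{13}$$

If $\phi_p(\bar v)\ne0$, take $r=1$.

Otherwise $\bar v$ is a complementary pair with $w(\bar v)$ on the boundary. Up to symmetry, $\bar x=0$ and $\bar y$ is a nonzero boundary point. Take $r=\|x\|+|\lambda_1(y)|$. Expanding

$$\lambda=(w_1^2-\|w_2\|^2)/\lambda_2(w)$$

writes $\lambda$ as a sum of $C^2$ functions, each multiplied by a component of $|x|^p$ or by $|\lambda_1(y)|^p$. Hence $\lambda\lesssim r^p$ and $\|\nabla^2\lambda\|\lesssim r^{p-2}$.

Next, $w-|y|^p\in\mathcal K$ gives $|\lambda_1(y)|\le\mu$. The map $w\mapsto\lambda_2(w)^{1/p}u_w^{(2)}$ is locally Lipschitz, so $\|z-y\|\lesssim\mu+\|x\|^p$. Therefore $\|x\|\le\|\phi_p\|+C\mu+C\|x\|^p$. Absorbing the last term proves (13).

Put $\tau=\mu^{p/2}r^{1-p/2}$, with $\tau=0$ where $\mu=0$. By (13), and by considering the cases $\mu\le\|\phi_p\|$ and $\mu>\|\phi_p\|$,

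$$\tau\lesssim\mu,\qquad r\lesssim\|\phi_p\|+\tau. \tag{14}$$

Where $\mu>0$, we have $\|\nabla^2\lambda\|\lesssim r^{p-2}=\lambda/\tau^2$ on the ball of radius $\tau$ around the point. Taylor's formula and $\lambda\ge0$ then give $\|\nabla\lambda\|\lesssim\lambda/\tau$. It follows that $\|\nabla\chi\|\lesssim\mu/\tau$ and $\|\nabla^2\chi\|\lesssim\mu/\tau^2$. Consequently,

$$\|\nabla\sqrt\lambda\|\lesssim r^{p/2-1},\qquad\|\nabla(\chi^2)\|\lesssim\lambda^{\nu/2}r^{p/2-1},\qquad\|\nabla^2(\chi^2)\|\lesssim(r/\tau)^{1-\nu}. \tag{15}$$

From now on, $r$ and $\tau$ denote the values at $v$.

If $0<d\le c\tau$ with $c$ small, then the functions $r$ and $\lambda$ stay within constant factors along $[v,v']$. By (14) and (15), $\nabla(\chi^2)$ changes by

$$O\big((r/\tau)^{1-\nu}d\big)=O(d+\varphi^{1-\nu}d^\nu).$$

If $d>c\tau$, then $\sqrt\lambda\lesssim d(r+d)^{p/2-1}$ at both endpoints. Since $(p/2-1)(1+\nu)=1-\nu$, (15) gives $\|\nabla(\chi^2)\|\lesssim d^\nu(r+d)^{1-\nu}$ at both endpoints. Finally $r\lesssim\varphi+d$ by (14), which completes the proof. □
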